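# NeLA: A Near-Optimal Trade-off between Update Rank and Training Steps for Smooth Convex Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Methods such as GaLore train an $m\times n$ weight matrix ($m\le n$) by adding a matrix of rank $r$ at each step. We study how many steps this restriction costs for smooth convex losses. Let $L$ and $\Lambda$ bound the largest eigenvalue and the trace of the Hessian, let $R$ bound the Frobenius distance to a minimizer, and let $\sigma^2$ bound the gradient variance. Our method, Nested Low-Rank Acceleration (**NeLA**), reaches expected error $\varepsilon$ in

$$\sqrt{\frac{LR^2}{\varepsilon}}+\frac1r\sqrt{\frac{\Lambda R^2}{\varepsilon}}+\frac{\sigma^2R^2}{\varepsilon^2}$$

steps, up to a factor $\exp(O(\sqrt{\log(LR^2/\varepsilon)}))$. Neither the gradients nor the minimizer need to have low rank. Up to this factor, rank $\sqrt{\Lambda/L}$ therefore suffices for Nesterov's rate at every width. Conversely, for $L\le\Lambda\le m^2L$ and $\varepsilon\le cLR^2$, every randomized method with rank-$r$ updates needs $\Omega(\min\{r^{-1}\sqrt{\Lambda R^2/\varepsilon},\,m^2\})$ steps. This holds with exact gradients and unlimited memory, and it remains in force long after the updates could add up to a full-rank matrix.

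## 1. Introduction

Gradient Low-Rank Projection (GaLore; Zhao et al., 2024) showed that a language model can be trained almost as well with low-rank updates as with unrestricted ones. Its ablation study also found that a smaller rank can be compensated by more steps, at a roughly linear price. These observations raise two questions. **How large must the rank be for training to run at full speed? Below that rank, how many extra steps are unavoidable?**

Existing theory does not answer them, even for convex losses. Zhao et al. argue that gradients become low-rank, and they prove convergence inside one fixed subspace. Later guarantees for switching subspaces lose a power of $m/r$ (He et al., 2025). Greedy rank-one methods avoid explicit dependence on the width, but their general guarantee after $N$ steps is $1/N$, compared with $1/N^2$ for unrestricted methods.

**Our approach.** We treat the rank of each update as a resource and compare all methods that respect it. For smooth convex losses, the answer is governed by the *critical rank*

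$$r_*=\sqrt{\Lambda/L},$$

the square root of the effective dimension of the Hessian.

NeLA runs at the accelerated rate when $r\ge r_*$ and is slower by $r_*/r$ otherwise, up to a subpolynomial factor (Theorem 4.2). The term due to gradient noise does not depend on $r$. The obstacle is momentum, which is a dense matrix that an accelerated method adds to the weights at every step. We nest accelerated methods inside one another so that long moves are rare, and we round each move to a rank suited to its scale. The momentum is kept only as linear sketches.

We then show that for $r\le r_*$ and $N\le cm^2$, no method avoids the factor $r_*/r$ (Theorem 5.1). When $rN\ll m$, one expects this because the accumulated update has low rank. Pre-training lies in the opposite regime, $rN\gg m$, where every matrix is reachable. There our bound rests on a different obstruction: on the hard instance, about $m/r$ low-rank queries are needed to make the progress of one unrestricted query.

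**Table 1.** Worst-case steps to error $\varepsilon\le cLR^2$ on smooth convex losses, with exact gradients and $r\le r_*$. Here $\kappa=LR^2/\varepsilon$.

| Method | Steps |
|---|---|
| Top-$r$ SVD projector, any inner optimizer (as in Proposition 6.1) | $\Omega(r^{-1}\min\{\Lambda R^2/\varepsilon,\,m\})$ |
| Loss-independent left projector, any inner optimizer (Proposition 6.1) | $\Omega(r^{-1}\min\{\Lambda R^2/\varepsilon,\,m\})$ |
| Nesterov's method, each step split into rank-$r$ pieces | $O((m/r)\sqrt\kappa)$ |
| **NeLA** (Theorem 4.2) | $\kappa^{o(1)}\,r^{-1}\sqrt{\Lambda R^2/\varepsilon}$ |
| **Every rank-$r$ method** (Theorem 5.1) | $\Omega(\min\{r^{-1}\sqrt{\Lambda R^2/\varepsilon},\,m^2\})$ |

These are results on oracle complexity in exact arithmetic. We report no experiments and make no claim about nonconvex losses.

## 2. Related Works

**Low-rank training.** ReLoRA (Lialin et al., 2024), Flora (Hao et al., 2024) and GaLore build full-rank weights from low-rank pieces. He et al. (2025) show that GaLore can fail under noise, and they prove nonconvex rates for random projectors with polynomial dependence on $m/r$. Pan et al. (2025) remove the bias of the SVD projector by occasional high-rank updates. Li et al. (2026) optimize the mean squared error of low-rank gradient estimators.

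**Greedy low-rank methods.** Rank-one methods of Frank–Wolfe type have $O(1/N)$ guarantees in terms of the nuclear norm of the solution (Hazan, 2008; Shalev-Shwartz et al., 2011). Garber (2025) obtains faster rates when the solution is sparse or low-rank. Garber (2026) proves deterministic lower bounds for a sparse projection oracle, which is a different model from ours.

**Effective dimension.** The Hessian trace controls the cost of Gaussian gradient estimates in zeroth-order and distributed optimization (Malladi et al., 2023; Yue et al., 2023). Those methods make dense weight updates. Square roots of a dimension also appear in rank bounds for semidefinite programs (Barvinok, 1995; Pataki, 1998) and for LoRA (Jang et al., 2024). Those bounds concern solutions and landscapes, whereas we count steps.

**Sketching and acceleration.** Our rounding step follows the design of Hutch++ (Meyer et al., 2021): approximate the dominant part and randomize the remainder. It uses the sketches of Halko et al. (2011) and Tropp et al. (2017). Maintaining an optimization variable through a sketch is an idea of Yurtsever et al. (2017). One level of NeLA is a variant of the accelerated proximal point method (Nesterov, 1983; Güler, 1992; Monteiro and Svaiter, 2013). Recursion over curvature scales appears in Kelner et al. (2022).

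**Query lower bounds.** Braverman et al. (2020) use the fact that the unobserved part of a Wishart matrix is again Wishart, and we build on this. Meyer et al. (2025) prove lower bounds for Kronecker-structured queries under a conditioning assumption on the queries. We need no such assumption, because we count sign patterns (Warren, 1968) and convert the count into a covering bound as in Dudley (1978).

## 3. Training with Low-Rank Updates

### 3.1 Background

Throughout, $m\le n$, $\|\cdot\|$ is the operator norm, and $|\cdot|$ is the Frobenius or Euclidean norm. The letters $C,c$ denote positive absolute constants, and $x\lesssim y$ means $x\le Cy$. A Gaussian matrix has independent standard normal entries.

**Definition 3.1 (Loss class).** The class $\mathcal F(L,\Lambda,R)$ consists of the convex $C^2$ functions $f:\mathbb R^{m\times n}\to\mathbb R$ with the following properties:

1. At every point, the largest Hessian eigenvalue is at most $L$.
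2. At every point, the $m^2$ largest Hessian eigenvalues sum to at most $\Lambda$.
3. Some minimizer $W^*$ satisfies $|W^*|\le R$.

Any bound on the Hessian trace is a valid $\Lambda$, and the eigenvectors may vary from point to point. We assume $L\le\Lambda\le m^2L$, since otherwise one of the parameters can be lowered without changing the class. Thus $1\le r_*\le m$.

For example, Zhao et al. study negative gradients that are averages of terms $A_i-B_iWC_i$ with $B_i,C_i\succeq0$. When these coefficients are constant, the loss is a convex quadratic whose Hessian trace is the average of $\operatorname{tr}(B_i)\operatorname{tr}(C_i)$.

**Definition 3.2 (Rank-$r$ method).** A rank-$r$ method starts at $W_0=0$, so weights are measured from their initialization. At step $t$ it queries an oracle at $W_{t-1}$ and sets

$$W_t=W_{t-1}+\Delta_t,\qquad \operatorname{rank}(\Delta_t)\le r.$$

The update may be any randomized measurable function of the history.

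For the upper bound, the oracle returns a fresh unbiased gradient estimate with mean squared error at most $\sigma^2$. For the lower bounds, it returns the exact value and gradient.

### 3.2 Low-Rank Rounding from Sketches

A dense matrix generally has no good low-rank approximation in norm. We only need a substitute that does little harm to the loss and that can be computed without storing the matrix.

**Definition 3.3 (Rounding).** For an integer $1\le\rho<m$, draw independent Gaussian *test matrices* $\Phi\in\mathbb R^{n\times5\rho}$, $\Psi\in\mathbb R^{10\rho\times m}$ and $\Omega\in\mathbb R^{m\times\rho}$. Given $S\in\mathbb R^{m\times n}$, let $Q$ be an orthonormal basis for the range of $S\Phi$, and set

$$\widetilde S=Q(\Psi Q)^\dagger\Psi S,\qquad \mathsf{Round}_\rho(S)=\widetilde S+\frac1\rho\,\Omega\Omega^\top(S-\widetilde S).$$

For $\rho\ge m$, set $\mathsf{Round}_\rho(S)=S$.

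The output has rank at most $6\rho$. It depends on $S$ only through the linear sketches $S\Phi$, $\Psi S$ and $\Omega^\top S$. These sketches and their test matrices occupy $O(\rho n)$ numbers, as does $S$ itself when $\rho\ge m$.

**Lemma 3.4 (Cost of rounding).** *There is an absolute constant $C_0$ such that, for all $f\in\mathcal F(L,\Lambda,R)$, all matrices $W,S$ and all $t\in\mathbb R$,*

$$\mathbb E f\big(W+t(\mathsf{Round}_\rho(S)-S)\big)\le f(W)+\frac{C_0\Lambda t^2|S|^2}{\rho^2}.$$

**Remarks.** The rounding error can have norm of order $\sqrt{m/\rho}\,|S|$. Analyses of inexact acceleration that measure errors in norm would therefore reintroduce the width. In the next section we instead move the error onto the comparison point, where only its effect on the loss matters.

## 4. NeLA: Nested Low-Rank Acceleration

### 4.1 Composition of Accelerated Runs

Fix an integer branching factor $K\ge3$ and a batch size $B$. Define

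$$\eta_0=\frac1{2L},\qquad \eta_j=\frac{K(K+1)}8\,\eta_{j-1},\qquad \rho_0=\Big\lceil\sqrt{2C_0}\,r_*\Big\rceil,\qquad \rho_j=\Big\lceil K\sqrt{C_0\Lambda\eta_{j-1}}\Big\rceil .$$

In Algorithm 1, "move to" means splitting the displacement into pieces of rank at most $r$ and applying one piece per step. Oracle answers received during a move are ignored.

> **Algorithm 1: NeLA.** Call $\mathsf{Run}_J(0)$.
>
> $\mathsf{Run}_0(Y)$:
> 1. Stay at $Y$ for $B$ steps, and let $G$ be the average of the gradient estimates.
> 2. Move to $X=Y-\eta_0\mathsf{Round}_{\rho_0}(G)$ and return $(X,G)$.
>
> $\mathsf{Run}_j(Y)$, for $j\ge1$:
> 1. Set $X_0=Y$ and $S_0=0$.
> 2. For $k=1,\dots,K$, with $\theta_k=2/(k+1)$ and $a_k=k\eta_{j-1}/4$:
>    - Move to $Y_k=(1-\theta_k)X_{k-1}+\theta_k\big(Y-\mathsf{Round}_{\rho_j}(S_{k-1})\big)$.
>    - Set $(X_k,G_k)=\mathsf{Run}_{j-1}(Y_k)$.
>    - Set $S_k=S_{k-1}+a_kG_k$.
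> 3. Return $(X_K,\;S_K/\eta_j)$.
>
> Each rounding uses its own independent test matrices.

A run at level $j$ satisfies the inequality that a gradient step of size $\eta_j$ would satisfy if so large a step were stable.

**Lemma 4.1 (Composition).** *Let $f\in\mathcal F(L,\Lambda,R)$. For all matrices $Y,U$, the output $(X,G)$ of $\mathsf{Run}_j(Y)$ satisfies*

$$\mathbb E\Big[f(X)+\langle G,U-Y\rangle+\frac{\eta_j}2|G|^2\Big]\le f(U)+\delta_j,\qquad \delta_j=\frac{K^j\sigma^2}{2LB}.\tag{1}$$

**Remarks.** With exact gradients $\delta_j=0$, so no rounding error is carried from one level to the next. Going up one level multiplies the required rank by at most about $K$ and divides the number of calls by $K$. Hence no level spends much more rank than the lowest one.

### 4.2 Steps and Memory

**Theorem 4.2 (Convergence of NeLA).** *Let $1\le r\le m$ and $\kappa=LR^2/\varepsilon\ge2$. There are $J,K,B$, depending only on $L,R,\sigma,\varepsilon$, such that NeLA is a rank-$r$ method with $\mathbb Ef(W_N)-\min f\le\varepsilon$ for every $f\in\mathcal F(L,\Lambda,R)$, where*

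$$N\le e^{C\sqrt{\log\kappa}}\left(\sqrt{\frac{LR^2}\varepsilon}+\frac1r\sqrt{\frac{\Lambda R^2}\varepsilon}+\frac{\sigma^2R^2}{\varepsilon^2}\right).$$

*Apart from the oracle's workspace, it can be implemented with*

$$e^{C\sqrt{\log\kappa}}\;n\sqrt{\Lambda R^2/\varepsilon}$$

*real numbers of storage, including a factored representation of $W_t$.*

**Storing the momentum.** Each $S_k$ is a linear combination of gradient estimates with predetermined coefficients, and it is needed only for rounding or as a summand of a higher-level sum. Each gradient estimate can therefore be added directly to the pending sketches and then discarded.

**Scope of the memory bound.** The storage is governed by $\sqrt{\Lambda R^2/\varepsilon}$ and not by $r$. It improves on a dense buffer only when this quantity, times the subpolynomial factor, is below $m$. The bound on the number of steps has no such restriction.

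**Several layers.** Place the layers on the block diagonal of one matrix, and let the loss ignore the remaining entries. A rank-$r$ update of this matrix has rank at most $r$ in each layer. The step bound thus applies to jointly convex losses, with $\Lambda$ bounding the trace of the full Hessian.

## 5. Comparison with All Low-Rank Methods

**Theorem 5.1 (Lower bound).** *Let $L\le\Lambda\le m^2L$, $1\le r\le m$ and $1\le N\le cm^2$. For every randomized rank-$r$ method there is a quadratic $f\in\mathcal F(L,\Lambda,R)$ such that, with probability at least $3/4$,*

$$\min_{t\le N}f(W_t)-\min f\ge cR^2\min\Big\{L,\frac{\Lambda}{(rN)^2}\Big\}.\tag{2}$$

*If also $N\le r_*^2$, the same statement holds with right-hand side $cLR^2/N^2$.*

Combining the two theorems gives the trade-off.

**Corollary 5.2 (Rank times steps).** *Suppose that gradients are exact, $r\le r_*$, $\varepsilon\le cLR^2$ and $r^{-1}\sqrt{\Lambda R^2/\varepsilon}\le m^2$. Let $N_r(\varepsilon)$ be the least number of steps in which some rank-$r$ method guarantees expected error $\varepsilon$ on $\mathcal F(L,\Lambda,R)$. Then*

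$$c\sqrt{\Lambda R^2/\varepsilon}\;\le\; r\,N_r(\varepsilon)\;\le\; e^{C\sqrt{\log\kappa}}\sqrt{\Lambda R^2/\varepsilon}.$$

**Smoothness alone.** Taking $\Lambda=m^2L$ imposes nothing beyond smoothness. In the range of Corollary 5.2, the complexity is then $\Theta((m/r)\sqrt\kappa)$ with no subpolynomial gap, because splitting Nesterov's steps attains it.

**Finer spectral information.** When $rN\ge m$, the hard Hessian has at most $m^2$ nonzero eigenvalues, each at most $\Lambda/m^2$. Its partial eigenvalue sums are dominated by those of any nonnegative decreasing spectrum whose first $m^2$ terms sum to $\Lambda$. So (2) persists if all partial sums are constrained by such a spectrum.

**More general updates.** The proof only uses that $W_t\in\operatorname{span}(\Delta_1,\dots,\Delta_t)$. It therefore also covers weight decay, iterate averaging, and momentum applied to the compressed updates.

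## 6. Ablation Study

**Are both parts of the rounding needed?** Definition 3.3 combines an adapted subspace, as in GaLore, with a random one, as in Flora. In wide layers, either standard choice alone has error of order at least $1/(rN)$, whatever optimizer is run inside the subspace.

**Proposition 6.1.** *Let $2rN\le m$, and consider updates $\Delta_t=P_tZ_t$ with $P_t\in\mathbb R^{m\times r}$ and arbitrary $Z_t$. Suppose that one of the following holds:*

- *(a) Each $P_t$ consists of the top $r$ left singular vectors of a current or earlier gradient, with coordinate vectors used whenever that gradient is diagonal.*
- *(b) The sequence $(P_t)$ is drawn independently of the loss.*

*Then some quadratic $f\in\mathcal F(L,\Lambda,R)$ satisfies*

$$\mathbb Ef(W_N)-\min f\ge\frac{R^2}{32}\min\Big\{L,\frac\Lambda{rN}\Big\}.$$

**Is nesting needed?** Our analysis needs it. With a single level, $K$ must be of order $\sqrt\kappa$, and each of the $K$ roundings has rank of order $Kr_*$. This already spends total rank of order $\kappa r_*$. Using about $\sqrt{\log\kappa}$ levels reduces the total to $\kappa^{1/2+o(1)}r_*$.

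## 7. Conclusion

For smooth convex losses, low-rank training can be fast even when the gradients have full rank. Up to a subpolynomial factor, rank $\sqrt{\Lambda/L}$ suffices for the accelerated rate. Below that rank, and for horizons up to $cm^2$, the optimal number of steps is inversely proportional to the rank.

Three problems remain open: (1) whether the factor $e^{C\sqrt{\log\kappa}}$ can be removed, (2) what the optimal rate is when the optimizer state must also have rank $r$, and (3) whether non-quadratic losses extend the lower bound beyond $m^2$ steps.

## Appendix A. Proofs

### A.1 Cost of Rounding

We use the following standard facts about a $p\times q$ Gaussian matrix $\Gamma$.

- **(G1)** For fixed $A,A'$, we have $\mathbb E|A\Gamma A'|^2=|A|^2|A'|^2$ and $\mathbb E\|A\Gamma A'\|^2\le3(\|A\|^2|A'|^2+|A|^2\|A'\|^2)$. This follows from Halko et al. (2011, Proposition 10.1) and the Gaussian Poincaré inequality.
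- **(G2)** If $q\ge\max\{2p,p+4\}$, then $\mathbb E\|\Gamma^\dagger\|^2\lesssim1/q$. This follows by integrating the tail bound in their Proposition 10.4.
- **(G3)** $\Pr(\|\Gamma\|>\sqrt p+\sqrt q+u)\le e^{-u^2/2}$ for $u\ge0$.

**Proof of Lemma 3.4.** We may assume $\rho<m$. Put $E=S-\widetilde S$.

*Step 1: the residual.* We show that

$$\mathbb E\big[|E|^2+\rho\|E\|^2\big]\lesssim|S|^2.\tag{3}$$

Split the SVD of $S$ after the first $\rho$ singular values. Let $\Sigma_2$ contain the remaining ones, so that $\rho\|\Sigma_2\|^2\le|S|^2$. Let $\Phi_1\in\mathbb R^{\rho\times5\rho}$ and $\Phi_2$ be the corresponding independent Gaussian blocks of $\Phi$ in the right singular basis. For $S_\perp=(I-QQ^\top)S$, Theorem 9.1 of Halko et al. states that

$$\|S_\perp\|^2\le\|\Sigma_2\|^2+\|\Sigma_2\Phi_2\Phi_1^\dagger\|^2.$$

By (G1), (G2) and $|\Phi_1^\dagger|^2\le\rho\|\Phi_1^\dagger\|^2$, we get $\mathbb E\|S_\perp\|^2\lesssim|S|^2/\rho$. Also $|S_\perp|\le|S|$.

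Almost surely $\Psi Q$ has full column rank, so

$$E=S_\perp-Q(\Psi Q)^\dagger\Psi S_\perp .$$

Given $\Phi$, the matrices $\Psi Q$ and $\Psi S_\perp$ are independent, because $Q^\top S_\perp=0$. By (G2), $\mathbb E\|(\Psi Q)^\dagger\|^2\lesssim1/\rho$ and $\mathbb E|(\Psi Q)^\dagger|^2\lesssim1$. By (G1), the second term of $E$ therefore has conditional mean squared Frobenius norm $\lesssim|S|^2$, and conditional mean squared operator norm $\lesssim|S|^2/\rho+\|S_\perp\|^2$. This proves (3).

*Step 2: Gaussian perturbations.* Condition on $E$. Write $E=O\Sigma V^\top$, where $O$ is $m\times m$ orthogonal, $V^\top V=I_m$, and $\Sigma=\operatorname{diag}(s_1\ge\dots\ge s_m)$. On $m\times m$ matrices define

$$F(M)=f\big(W+(t/\rho)\,OMV^\top\big).$$

This function is convex. By Ky Fan's maximum principle, its Hessian has trace at most $\Lambda'=\Lambda t^2/\rho^2$. If $M$ is a centered, jointly normal matrix with covariance $\mathcal C\preceq vI$, Gaussian integration by parts gives

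$$\mathbb EF(M)-F(0)=\frac12\int_0^1\mathbb E\operatorname{tr}\big(\mathcal C\,\nabla^2F(\sqrt u\,M)\big)\,du\le\frac{v\Lambda'}2.\tag{4}$$

*Step 3: decoupling.* By rotation invariance of $\Omega$, the quantity to be bounded is $\mathbb EF((\Omega\Omega^\top-\rho I)\Sigma)$. Let $\Omega'$ be an independent copy of $\Omega$. Then $Z=(\Omega+\Omega')/\sqrt2$ and $Z'=(\Omega-\Omega')/\sqrt2$ are independent Gaussian matrices, and

$$\Omega\Omega^\top-\Omega'\Omega'^\top=ZZ'^\top+Z'Z^\top .$$

Jensen's inequality in $\Omega'$, followed by convexity and symmetry, gives

$$\mathbb EF\big((\Omega\Omega^\top-\rho I)\Sigma\big)\le\mathbb EF(2ZZ'^\top\Sigma)\le\tfrac12\mathbb EF(4M_1)+\tfrac12\mathbb EF(4M_2).$$

Here $M_1$ is the lower triangular part of $ZZ'^\top\Sigma$, including the diagonal, and $M_2$ is the strictly upper triangular part.

Given $Z'$, the rows of $M_1$ are independent centered normal vectors with covariances at most $\|\Sigma Z'\|^2I$. Given $Z$, the columns of $M_2$ are independent centered normal vectors. Column $k$ has covariance at most $s_k^2\|Z_{\le k}\|^2I$, where $Z_{\le k}$ consists of the first $k$ rows of $Z$. By (4), the right-hand side above is at most

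$$F(0)+4\Lambda'\Big(\mathbb E\|\Sigma Z'\|^2+\mathbb E\max_k s_k^2\|Z_{\le k}\|^2\Big).$$

By (G1), the first expectation is $\lesssim|E|^2+\rho\|E\|^2$. For the second, (G3) gives, for $u\ge2$,

$$\Pr\big(\exists k:\ \|Z_{\le k}\|>\sqrt\rho+(1+u)\sqrt k\big)\le\sum_{k\ge1}e^{-u^2k/2}\le2e^{-u^2/2}.$$

Hence $\mathbb E\max_k\|Z_{\le k}\|^2/(k+\rho)\lesssim1$. Since $(k+\rho)s_k^2\le|E|^2+\rho\|E\|^2$, the second expectation obeys the same bound as the first. Averaging over $E$ with (3) finishes the proof. ∎

### A.2 Composition

By (3), $\mathbb E|\mathsf{Round}_\rho(S)|^2$ is at most a dimension-dependent multiple of $|S|^2$. Since $\nabla f$ is Lipschitz, all iterates and gradient sums have finite second moments. All expectations below are therefore finite.

**Proof of Lemma 4.1.** We use induction on $j$.

*Base case.* We have $C_0\Lambda/\rho_0^2\le L/2$. Lemma 3.4 and smoothness give

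$$\mathbb E[f(X)\mid G]\le f(Y-\eta_0G)+\frac L2\eta_0^2|G|^2\le f(Y)-\eta_0\langle\nabla f(Y),G\rangle+\frac{\eta_0}2|G|^2 .$$

Moreover, $\mathbb E\langle\nabla f(Y),G\rangle=|\nabla f(Y)|^2\ge\mathbb E|G|^2-\sigma^2/B$. Convexity gives $f(Y)+\mathbb E\langle G,U-Y\rangle\le f(U)$. Together these prove (1) for $j=0$.

*Inductive step.* Write $\eta=\eta_{j-1}$ and $A_k=a_1+\dots+a_k=\eta k(k+1)/8$. Then

$$\theta_k=a_k/A_k,\qquad a_k^2\le\eta A_k/2,\qquad A_K=\eta_j.$$

Let $\Xi_k=\mathsf{Round}_{\rho_j}(S_{k-1})-S_{k-1}$, and define the comparison point

$$U_k=(1-\theta_k)X_{k-1}+\theta_k(U-\Xi_k).$$

It is determined before the $k$-th inner call begins. The rounding error cancels in the difference

$$U_k-Y_k=\theta_k(U-Y+S_{k-1}).$$

Apply the induction hypothesis conditionally to $(Y_k,U_k)$, multiply by $A_k$, and use $\eta A_k/2\ge a_k^2$:

$$\mathbb E\big[A_kf(X_k)+a_k\langle G_k,U-Y+S_{k-1}\rangle+a_k^2|G_k|^2\big]\le A_k\mathbb Ef(U_k)+A_k\delta_{j-1}.\tag{5}$$

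Next apply Lemma 3.4, conditionally on the history before the $k$-th rounding, at the point $(1-\theta_k)X_{k-1}+\theta_kU$ with $t=-\theta_k$. Convexity, $A_k\theta_k^2\le\eta/2$ and $\rho_j^2\ge C_0\Lambda\eta K^2$ give

$$A_k\mathbb Ef(U_k)\le A_{k-1}\mathbb Ef(X_{k-1})+a_kf(U)+\frac{\mathbb E|S_{k-1}|^2}{2K^2}.\tag{6}$$

We also have the identity

$$a_k\langle G_k,S_{k-1}\rangle+a_k^2|G_k|^2=\tfrac12\big(|S_k|^2-|S_{k-1}|^2\big)+\tfrac12a_k^2|G_k|^2 .$$

Substitute this and (6) into (5), and sum over $k$:

$$\begin{aligned}
&\mathbb E\Big[A_Kf(X_K)+\langle S_K,U-Y\rangle+\tfrac12|S_K|^2\Big]+\frac12\sum_k a_k^2\,\mathbb E|G_k|^2\\
&\qquad\le A_Kf(U)+KA_K\delta_{j-1}+\frac1{2K^2}\sum_k\mathbb E|S_{k-1}|^2 .
\end{aligned}$$

By Cauchy–Schwarz, $|S_{k-1}|^2\le K\sum_ia_i^2|G_i|^2$ for every $k$. So the last term on the right is at most the last term on the left. Dropping both and dividing by $A_K=\eta_j$ proves (1). ∎

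### A.3 Convergence of NeLA

**Proof of Theorem 4.2.** It suffices to reach error $2\varepsilon$ and then halve $\varepsilon$. Choose

$$J=\big\lceil\sqrt{\log\kappa}\big\rceil,\qquad K=\big\lceil\sqrt8\,\kappa^{1/(2J)}\big\rceil,\qquad B=\max\Big\{1,\Big\lceil\frac{K^J\sigma^2}{2L\varepsilon}\Big\rceil\Big\}.$$

Then $K^J\le4^J\sqrt\kappa$ and $K^2\le16e^{\sqrt{\log\kappa}}$.

*Accuracy.* We have $\eta_J\ge(K^2/8)^J/(2L)\ge\kappa/(2L)$ and $\delta_J\le\varepsilon$. Apply (1) with $Y=0$ and $U=W^*$. Since $\langle G,W^*\rangle+\eta_J|G|^2/2\ge-R^2/(2\eta_J)$, we obtain

$$\mathbb Ef(X)-f(W^*)\le\frac{R^2}{2\eta_J}+\delta_J\le2\varepsilon .$$

*Ranks.* Set $d_0=6\rho_0$ and $d_j=K(d_{j-1}+6\rho_j)$. In a call at level $j$, the columns of all matrices $Y_k-Y$ and $X_k-Y$ lie in one subspace. It is spanned by the columns of the $K$ rounded matrices and of the $K$ inner displacements $X_i-Y_i$. By induction, its dimension is at most $d_j$. Thus each move $Y_k-X_{k-1}$ has rank at most $d_j$, and so does the total displacement of the call.

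Since $\eta_j\le(K^2/4)^j/(2L)$, we have $\rho_j\lesssim(K/2)^jr_*$. Therefore

$$\frac{d_j}{K^j}\le\frac{d_{j-1}}{K^{j-1}}+CK2^{-j}r_*,\qquad\text{which gives}\qquad d_j\lesssim K^{j+1}r_*.$$

*Steps.* Put $\omega=\max\{1,r_*/r\}$. A call at level $j$ takes at most $N_j$ steps, where

$$N_0=B+\lceil d_0/r\rceil,\qquad N_j=K\big(N_{j-1}+\lceil d_j/r\rceil\big).$$

Hence $N_j/K^j\le N_{j-1}/K^{j-1}+CK^2\omega$, and

$$N_J\lesssim K^J(JK^2\omega+B)\lesssim4^JJK^2\,\omega\sqrt\kappa+16^J\frac{\sigma^2R^2}{\varepsilon^2}.$$

This is the stated bound. A run that ends earlier is padded with zero updates.

*Memory.* At the start of each call, draw the test matrices for all of its own roundings. Whenever a gradient estimate arrives, add its contribution to every pending sketch of the active calls. A test matrix has no effect on the weights before its rounding is performed. The iterates therefore have the same law as in Algorithm 1 with test matrices drawn on demand.

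At most one call per level is active. At level $j$ it stores $O(K\rho_jn)$ numbers for sketches and $O(d_jn)$ numbers for factored displacements. The current weight matrix is a sum of these displacements. Summing over levels gives $O(nK^{J+1}r_*)$ numbers, as claimed. ∎

### A.4 Lower Bound

The first lemma says that low-rank matrices point in few directions after any linear map, however badly conditioned.

**Lemma A.1.** *Let $\Pi$ be a linear map from $\mathbb R^{s\times s}$ to a Euclidean space, and let $k\ge1$. The unit vectors in $\{\Pi(M):\operatorname{rank}M\le k\}$ have a $1/100$-net, consisting of such vectors, of size at most $e^{Csk}$.*

*Proof.* Take a maximal $1/100$-separated subset, of size $z$. We may assume $z\ge2$. A random hyperplane through the origin separates any given pair with probability at least $1/(100\pi)$. By a union bound, there are $\ell=\lceil700\log z\rceil$ linear functionals on which the $z$ points have distinct sign patterns, with no zero signs.

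Parametrize $M=AA'^\top$ with $A,A'\in\mathbb R^{s\times k}$. The functionals become polynomials of degree at most two in $p=2sk$ variables. Warren's theorem states that $\ell\ge p$ such polynomials realize at most $(8e\ell/p)^p$ patterns in $\{\pm1\}^\ell$. So either $\ell<p$ or $\log z\le p\log(8e\ell/p)$. In both cases $\log z\lesssim p$. ∎

**Lemma A.2.** *There are absolute constants $\gamma,c_1,c_2>0$ with the following property. Let $s\le m$, $1\le N\le c_1s^2$ and $\lambda>0$, and put*

$$j=\max\{1,\lfloor\gamma s/r\rfloor\},\qquad T=\lceil N/j\rceil.$$

*For every rank-$r$ method there is a convex quadratic $f$, depending only on the top-left $s\times s$ block, with $\|\nabla^2f\|\le\lambda$ and a minimizer of norm at most $R$, such that with probability at least $3/4$,*

$$\min_{t\le N}f(W_t)-\min f\ge c_2\lambda R^2/T^2.$$

*Proof.* Identify the block with $\mathbb R^D$, where $D=s^2$. Taking $c_1$ small makes $D$ as large, and $N/D$ as small, as needed below. Let $H=\Gamma^\top\Gamma/D$ for a $D\times D$ Gaussian matrix $\Gamma$, and fix a unit vector $b$. Set

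$$M=25600\,T,\qquad \mu=M^{-2},\qquad F(w)=\tfrac12w^\top(H+\mu I)w-\langle b,w\rangle.$$

The loss is $f(W)=(\lambda a^2/6)F(w/a)$, where $w$ is the block of $W$ and $a^2=R^2/(32M^3)$.

*Step 1: what the queries reveal.* Let $v_t$ be the block of $\Delta_t$. If it lies in the span of $v_1,\dots,v_{t-1}$, replace it by a standard basis matrix outside that span. Each $v_t$ has rank at most $r$, and the block of $W_t$ lies in $\mathcal Q_t=\operatorname{span}(v_1,\dots,v_t)$. Let $q_1,q_2,\dots$ be the Gram–Schmidt vectors.

We use the Bartlett decomposition. Let $H'=\Gamma'^\top\Gamma'/D$, with $\Gamma'$ a square Gaussian matrix on a $k$-dimensional space, and let $q$ be a fixed unit vector. Then

$$h=\frac{H'q}{\sqrt{q^\top H'q}}=\alpha q+g,$$

where $D\alpha^2\sim\chi^2_k$ and $\sqrt D\,g$ is standard normal on $q^\perp$. The remainder $H'-hh^\top$ vanishes on $q$ and is a matrix of the same kind on $q^\perp$, with $k-1$ in place of $k$. The objects $\alpha$, $g$ and $H'-hh^\top$ are independent.

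Applying this inductively gives vectors $h_t=\alpha_tq_t+g_t$ such that $H-\sum_{i\le t}h_ih_i^\top$ is positive semidefinite and vanishes on $\mathcal Q_t$. The oracle answers at $W_0,\dots,W_t$ are thus determined by $h_1,\dots,h_t$ and the method's random seed. So is $q_{t+1}$, which justifies the next step of the induction. Given the seed and $h_1,\dots,h_{t-1}$, the variables $\alpha_t$ and $g_t$ are independent, with

$$D\alpha_t^2\sim\chi^2_{D-t+1},\qquad \sqrt D\,g_t\ \text{standard normal on }\mathcal Q_t^\perp .$$

*Step 2: a certificate of slow progress.* Define

$$e_0=b,\qquad \phi_t=\langle q_t,e_{t-1}\rangle/\alpha_t,\qquad e_t=e_{t-1}-\phi_th_t.$$

By induction, $e_t\perp\mathcal Q_t$. For $w\in\mathcal Q_N$ it follows that

$$\langle b,w\rangle=\sum_{t\le N}\phi_t\langle h_t,w\rangle\le\tfrac12|\phi|^2+\tfrac12w^\top Hw.$$

Hence

$$F\ge-\tfrac12|\phi|^2\quad\text{on }\mathcal Q_N.\tag{7}$$

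With $p_t=\langle q_t,e_{t-1}\rangle$, we have $e_t=(e_{t-1}-p_tq_t)-(p_t/\alpha_t)g_t$. Since $\mathbb E[1/\chi_k^2]=1/(k-2)$,

$$\mathbb E\big[|e_t|^2\mid\text{past}\big]=|e_{t-1}|^2-p_t^2+p_t^2\,\frac{D-t}{D-t-1}\le\frac{D-t}{D-t-1}\,|e_{t-1}|^2 .$$

The product telescopes, so

$$\mathbb E|e_t|^2\le\frac{D-1}{D-N-1}\le2\qquad(t\le N).\tag{8}$$

*Step 3: an epoch of $j$ steps contributes only a constant.* Divide the steps into $T$ consecutive epochs of length at most $j$. Fix an epoch $I$ that starts after time $t_0$, and condition on the history up to $t_0$. Let $Q_I$ and $G_I$ have columns $q_t$ and $g_t$ for $t\in I$. Since $\langle q_t,g_i\rangle=0$ for $t\le i$, the equations $\langle q_t,e_t\rangle=0$ read

$$\big(\operatorname{diag}(\alpha_t)_{t\in I}+Q_I^\top G_I\big)\phi_I=Q_I^\top e_{t_0}.\tag{9}$$

We claim that $\|Q_I^\top G_I\|\le1/4$ except with probability $2e^{-cD}$. If $j=1$, this matrix is zero. Otherwise $jr\le\gamma s$. Every vector in the range of $Q_I$ is the projection onto $\mathcal Q_{t_0}^\perp$ of a matrix of rank at most $jr$. By Lemma A.1, the unit vectors of this form have a $1/100$-net $\mathcal N$ of size at most $e^{C\gamma D}$. This net is determined at time $t_0$.

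For fixed unit vectors $y$ and $x$, the sum $y^\top G_Ix=\sum_tx_t\langle y,g_t\rangle$ has conditionally centered normal terms with variances at most $x_t^2/D$. Thus

$$\Pr(y^\top G_Ix>u)\le e^{-u^2D/2}.\tag{10}$$

First apply (10) with $u=5$ to $1/4$-nets of both unit spheres, which give at most $9^{2D}$ pairs. This shows that $\|G_I\|\le10$ except with probability $e^{-8D}$.

Then apply (10) with $u=1/20$ to $y\in\mathcal N$ and to $x$ in a $1/2$-net of size at most $5^j$. This shows that $\max_{y\in\mathcal N}|G_I^\top y|\le1/10$ except with probability $e^{C\gamma D}5^je^{-D/800}$. For a small absolute $\gamma$, this probability is at most $e^{-cD}$. On both events,

$$\|Q_I^\top G_I\|\le\frac1{10}+\frac{10}{100}<\frac14,$$

which proves the claim.

Also, $\alpha_t\ge1/2$ for all $t\le N$ except with probability $Ne^{-cD}$. By (9) and a union bound, with probability at least $0.95$ we have $|\phi_I|\le4|e_{t_0}|$ in every epoch. By (8) and Markov's inequality, the sum of $|e_{t_0}|^2$ over the epochs is at most $40T$ with probability at least $0.95$. So (7) gives, with probability at least $0.9$,

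$$F\ge-320\,T=-M/80\quad\text{on }\mathcal Q_N.\tag{11}$$

*Step 4: the optimum.* Let

$$\nu=b^\top(H+\mu I)^{-1}b=\max_{w\ne0}\frac{\langle b,w\rangle^2}{w^\top(H+\mu I)w}.$$

Then $\min F=-\nu/2$, and the minimizer satisfies $\mu|w^*|^2\le\nu$.

Decompose the same $H$ a second time, now choosing $q_1=b$ and $q_{i+1}=g_i/|g_i|$. In this basis we obtain the bidiagonal model (Silverstein, 1985):

$$w^\top Hw=\sum_i(\bar\alpha_iw_i+\bar\beta_iw_{i+1})^2,\qquad D\bar\alpha_i^2\sim\chi^2_{D-i+1},\quad D\bar\beta_i^2\sim\chi^2_{D-i},$$

with independent coefficients. Put $\pi_i=\prod_{l<i}\bar\beta_l/\bar\alpha_l$. For $l\le D/2$, the variable $\log(\bar\beta_l/\bar\alpha_l)$ has mean and variance $O(1/D)$. We have $M\le25600\,c_1D$. For small $c_1$, Kolmogorov's maximal inequality and chi-square concentration therefore give

$$\bar\alpha_i,\pi_i\in[1/2,2]\quad\text{for all }i\le M$$

with probability at least $0.95$. Work on this event, and substitute $u_i=(-1)^{i-1}\pi_iw_i$. Then $u_1=\langle b,w\rangle$ and

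$$(\bar\alpha_iw_i+\bar\beta_iw_{i+1})^2=(\bar\alpha_i/\pi_i)^2(u_i-u_{i+1})^2\qquad(i\le M).$$

The choice $u_i=\max\{0,1-(i-1)/M\}$ gives $w^\top(H+\mu I)w\le16/M+4/M$. Hence $\nu\ge M/20$.

Conversely, for any $w$ and $i\le M$, we have $u_1^2\le2u_i^2+2M\sum_{l<M}(u_l-u_{l+1})^2$. Averaging over $i$ gives

$$u_1^2\le2M\Big(\mu\sum_{i\le M}u_i^2+\sum_{l<M}(u_l-u_{l+1})^2\Big)\le32M\,w^\top(H+\mu I)w.$$

Hence $\nu\le32M$. We conclude that

$$\min F\le-M/40,\qquad|w^*|^2\le32M^3.\tag{12}$$

*Step 5: conclusion.* By (G3), $\|H\|\le5$ except with probability $e^{-cD}$. So this bound, (11) and (12) all hold with probability at least $3/4$. In that case $\|\nabla^2f\|\le\lambda$, a minimizer of $f$ has norm at most $R$, and every iterate up to time $N$ has error at least

$$\frac{\lambda a^2}6\cdot\frac M{80}=\frac{\lambda R^2}{15360\,M^2}.$$

The conditions on the Hessian and the minimizer depend only on $H$. By Fubini's theorem, some fixed $H$ satisfies them and gives this error with probability at least $3/4$ over the seed. ∎

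**Proof of Theorem 5.1.** Assume $N\le c_1m^2$. For any admissible $s$, taking $\lambda=\min\{L,\Lambda/s^2\}$ in Lemma A.2 gives a loss in $\mathcal F(L,\Lambda,R)$.

Let $s_0=\lceil c_1^{-1/2}\rceil$ and $s=\min\{m,s_0rN\}$, so that $N\le c_1s^2$. Since $j\ge\gamma s/(2r)$ and $s\le s_0rN$, we have $T\le1+2rN/(\gamma s)\lesssim rN/s$. The error is therefore at least

$$\frac{cR^2\min\{Ls^2,\Lambda\}}{(rN)^2}.$$

If $s=m$, the minimum equals $\Lambda$. Otherwise $Ls^2\ge L(rN)^2$. Both cases give (2).

For the last statement, take $s=\lceil\sqrt{N/c_1}\,\rceil\le m$. When $N\le r_*^2=\Lambda/L$, this gives $\lambda\ge cL$. The bound follows from $T\le N$. ∎

### A.5 SVD and Random Projectors Alone

**Proof of Proposition 6.1.** Put $s=2rN$ and $\lambda=\min\{L,\Lambda/s\}$. Each loss below has minimum zero and exactly $s$ nonzero Hessian eigenvalues, all equal to $\lambda$.

(a) Choose distinct $w_1,\dots,w_s\in[R/(2\sqrt s),R/\sqrt s]$, and let $f(W)=\frac\lambda2\sum_{i\le s}(W_{ii}-w_i)^2$. Every gradient is diagonal, so each step changes at most $r$ rows. After $N$ steps, at least $s/2$ of the first $s$ rows are still zero. Hence $f(W_N)\ge\lambda R^2/16$.

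(b) Let $f(W)=\frac\lambda2\sum_{i\le s}(W_{i1}-w_i)^2$, with $w$ uniform on the sphere of radius $R$ in $\mathbb R^s$. The first $s$ entries of the first column of $W_N$ lie in a subspace determined by $P_1,\dots,P_N$. This subspace has dimension at most $s/2$ and is independent of $w$. Hence $\mathbb Ef(W_N)\ge\lambda R^2/4$, and the same bound holds for some fixed $w$.

In both cases the claim follows from $\lambda\ge\frac12\min\{L,\Lambda/(rN)\}$. ∎
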